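# EQUIVALENCE AND INDEPENDENCE THEOREMS FOR THE MANN AND ISHIKAWA SEQUENCES OF NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Say that a process converges for a nonexpansive self-mapping of a closed convex set if it converges strongly to a fixed point from every initial point. Let $0<t_n\le \bar t<1$, $0\le s_n\le1$ and $\tau_n=t_1+\dots+t_n\to\infty$, and assume one of the following:

(a) $\{t_n\}$ is constant, and $\omega_n=s_n$;

(b) $\sum t_n^3<\infty$, $\{s_n\}$ has bounded variation, and $\omega_n=s_n^2$.

We prove that the Mann and Ishikawa processes with these parameters converge for the same nonexpansive mappings, in all Banach spaces, if and only if
$$\sum_{n=1}^\infty \frac{t_n}{\tau_n^{3/2}}\Big(\sum_{k=1}^n t_k\omega_k\Big)^{1/2}<\infty .$$
Otherwise both implications fail in separable reflexive spaces. We also show that, in separable Banach spaces, the possible sets of constant parameters $(t,s)\in(0,1)\times[0,1)$ for which the Ishikawa process converges are exactly the $G_\delta$ sets. In particular, there is a nonexpansive mapping of a reflexive space for which the Mann process with constant step $t$ converges if and only if $t$ is irrational.

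*2020 Mathematics Subject Classification:* Primary 47H09, 47J26; Secondary 60G42.

*Key words and phrases:* nonexpansive mapping, Mann and Ishikawa sequences, strong convergence, coupling, reflexive space.

Throughout, $D$ is a nonempty closed convex subset of a real Banach space $X$, and $T:D\to D$ is nonexpansive with fixed point set $F(T)$. We write $r(x)=\|x-Tx\|$. All parameters satisfy
$$0<t_n\le\bar t<1,\qquad 0\le s_n\le 1,\qquad \tau_n:=t_1+\dots+t_n\to\infty. \tag{1}$$
The *Ishikawa process* is
$$y_n=(1-s_n)x_n+s_nTx_n,\qquad x_{n+1}=(1-t_n)x_n+t_nTy_n,$$
and the corresponding *Mann process* is obtained by putting $s_n=0$. A process *converges for $T$* if, for every $x_1\in D$, the sequence $\{x_n\}$ converges strongly to a point of $F(T)$.

In 2004, Kang, Cho and Zhou [13], building on Ishikawa [12] and Deng [8], obtained a theorem which in our setting reads as follows.

**Theorem K.** *Suppose that either $s_n\to0$ and $\sum t_ns_n<\infty$, or $s_n=s<1$ for all $n$. Then $r(x_n)\to0$ for every bounded Ishikawa sequence.*

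They deduced strong convergence under compactness or under Condition (A). These hypotheses make the Mann process converge as well. Without some such hypothesis, strong convergence can fail even in Hilbert space [9]. One would therefore like to know whether the inner step changes the class of mappings whose fixed points can be computed.

Rhoades and Şoltuz [16] raised the general problem of the equivalence of the two processes and proved equivalence for several classes of mappings. For Lipschitz pseudocontractions the processes are not equivalent [6, 11]. For linear nonexpansive mappings of a Hilbert space, the Mann process converges for every $\{t_n\}$ as in (1) [3]. For general nonexpansive mappings, the best tool known to us is the almost-orbit principle of Passty [15]; see Alvarez and Peypouquet [1, Proposition 9]. It transfers convergence from one process to the other when $\sum t_ns_n<\infty$, provided that every initial index is allowed. This covers the first alternative of Theorem K and says nothing about the second.

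For which parameters, then, do the two processes converge for the same nonexpansive mappings? We answer this for constant outer steps and for a wide class of vanishing ones.

**Theorem 1.** *Assume (1) and one of the following:*

*(a) $t_n=t$ for all $n$; in this case put $\omega_n=s_n$;*

*(b) $\sum t_n^3<\infty$ and $\sum|s_{n+1}-s_n|<\infty$; in this case put $\omega_n=s_n^2$.*

*Let*
$$S=\sum_{n=1}^\infty \frac{t_n}{\tau_n^{3/2}}\Big(\sum_{k=1}^n t_k\omega_k\Big)^{1/2}.$$

*(I) If $S<\infty$, then for all $X$, $D$ and $T$, the Ishikawa process converges for $T$ if and only if the Mann process does.*

*(II) If $S=\infty$, choose either of the two processes. There is a nonexpansive self-mapping of the closed unit ball of a separable reflexive space for which the chosen process converges to $0$ from every initial point, while some sequence of the other process has no convergent subsequence.*

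Theorem 8, at the end of the paper, describes completely how convergence can depend on constant parameters in separable spaces.

The representation of iterates by Markov chains goes back to Cominetti, Soto and Vaisman [7] and to Bravo and Cominetti [4]. The latter also realized a recursive transport metric by a nonexpansive mapping in $\ell^\infty$. We use both ideas. The new steps are a sharp test for coupling the chains of two different processes (Lemma 5) and a construction that controls the sequences from all initial points (Lemma 6).

We begin with the preparatory material. Each step of a process is a nonexpansive mapping that fixes $F(T)$. If $F(T)\ne\emptyset$, it follows that $\operatorname{dist}(x_n,F(T))$ is nonincreasing and that $\|x_{n+m}-x_n\|\le2\operatorname{dist}(x_n,F(T))$. So $\lim\operatorname{dist}(x_n,F(T))$ is a nonexpansive function of $x_1$, which vanishes exactly when $\{x_n\}$ converges to a fixed point.

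**Lemma 2.** ([7]; see [2] for constant steps) *If $D$ is bounded and $\{u_n\}$ is a Mann sequence, then $r(u_n)$ is nonincreasing and*
$$r(u_{n+1})\le \operatorname{diam}D\,\Big(\pi\sum_{i\le n}t_i(1-t_i)\Big)^{-1/2}.$$

To a process we attach the *nodes* $o,\mathsf x_1,\mathsf y_1,\mathsf x_2,\mathsf y_2,\dots$, of *ranks* $0,1,2,3,4,\dots$. The nodes $\mathsf x_n,\mathsf y_n$ have *index* $n$. The node $o$ has index $0$, and $\tau_0=0$. Define a Markov kernel, which we identify with the process, by $P(\mathsf x_1,\cdot)=\delta_o$ and
$$P(\mathsf y_n,\cdot)=(1-s_n)P(\mathsf x_n,\cdot)+s_n\delta_{\mathsf x_n},\qquad P(\mathsf x_{n+1},\cdot)=(1-t_n)P(\mathsf x_n,\cdot)+t_n\delta_{\mathsf y_n}.$$
If $w_a$ denotes $x_n$ for $a=\mathsf x_n$ and $y_n$ for $a=\mathsf y_n$, then
$$w_a=P(a,o)x_1+\sum_{b\ne o}P(a,b)Tw_b. \tag{2}$$

The chain $\{A_k\}$ with kernel $P$ lowers the rank at every step and stops at $o$. Sums along the chain omit $o$. Started at a node of index $n$, the chain visits the nodes $\mathsf y_i$, $i<n$, independently with probabilities $t_i$. It enters $\mathsf x_i$ only from $\mathsf y_i$. Hence, for $f\ge0$,
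$$\mathbb E\sum_k f(\text{index of }A_k)\le 2f(n)+2\sum_{i<n}t_if(i). \tag{3}$$
We call a function $\varepsilon\ge0$ on the nodes *negligible* if $\mathbb E\sum_k\varepsilon(A_k)$ is bounded independently of the initial node.

The *height* $h(a)$ is the expected number of steps from $a$ to $o$. By induction,
$$h(\mathsf x_n)=1+\sum_{i<n}t_i(1+s_i),\qquad h(\mathsf y_n)=h(\mathsf x_n)+s_n.$$
Thus $\max\{1,\tau_n\}\le h(a)\le2+2\tau_n$ at index $n\ge1$. Along the chain, the height never exceeds an earlier value by more than $1$.

The *drop* $\xi=h(A_0)-h(A_1)$ from $A_0=a\neq o$ has mean $1$. We denote its law by $\nu_a$. A jump from index $n$ to an index at most $i<n$ has probability at most $e^{-(\tau_{n-1}-\tau_i)}$. Hence $\xi\ge-1$ and $\mathbb P(\xi>3+2\lambda)\le e^{-\lambda}$, so each moment of $\xi$ is bounded by an absolute constant. Note also that
$$\nu_{\mathsf y_n}=s_n\delta_{s_n}+(1-s_n)(\nu_{\mathsf x_n}\text{ translated by }s_n). \tag{4}$$

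A *coupling* of two processes $P,Q$ is a Markov chain $(A_k,B_k)$ whose transition from $(a,q)$ has marginals $P(a,\cdot)$ and $Q(q,\cdot)$. Let $\zeta$ be the first time at which one of the components is $o$. Up to time $\zeta$,
$$L_k=h(A_k)-h(B_k)$$
is a martingale for the natural filtration $\{\mathcal F_k\}$. Let $W$ be the quadratic Wasserstein distance. For $k<\zeta$,
$$W(\nu_{A_k},\nu_{B_k})^2\le e_k:=\mathbb E[(L_{k+1}-L_k)^2\mid\mathcal F_k]\le\Lambda,$$
where $\Lambda\ge1$ is an absolute constant. Some coupling attains the lower bound at every step.

Finally, put $I_j=\{n:4^j\le\tau_n<4^{j+1}\}$ for $j\ge0$. The letters $c,C$ denote positive constants that may change from line to line.

**Lemma 3.** *In case (a), let $\nu$ be the law of $tG$, where $\mathbb P(G=i)=t(1-t)^{i-1}$ for $i\ge1$. In case (b), let $\nu$ be the exponential law of mean $1$.*

*(i) From a node of index $n$,*
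$$\mathbb E\sum_kW(\nu_{A_k},\nu)^2\le C\Big(1+\sum_{i\le n}t_i\omega_i\Big).$$
*The same $C$ works after deleting any number of initial parameters.*

*(ii) There are numbers $\omega_n'\in[0,1]$ and a negligible $\varepsilon$ such that*
$$W(\nu_{\mathsf y_n},\nu)^2+\varepsilon(\mathsf y_n)\ge\omega_n',\qquad \sum_{n\in I_j}t_n\omega'_n\ge c\sum_{n\in I_j}t_n\omega_n-1.$$

**Proof.** *Case (a).* From $\mathsf x_n$ the chain jumps to $\mathsf y_{n-G}$ if $G<n$, and to $o$ otherwise. With the convention $s_i=1$ for $i\le0$, we have in both cases
$$(\xi-tG)^2\le CG^2\sum_{i=1}^Gs_{n-i}.$$
By (4), $W(\nu_{\mathsf y_n},\nu_{\mathsf x_n})^2\le Cs_n$. Thus both nodes of index $n$ satisfy
$$W(\nu_a,\nu)^2\le C\sum_{i\ge0}(i+1)^2(1-t)^is_{n-i}.$$
Summing over the nodes gives (i).

For (ii), take $\varepsilon=0$ and $\omega_n'=\min\{1,W(\nu_{\mathsf y_n},\nu)^2\}$. It suffices to show that $\omega_n'+\omega_{n+1}'\ge cs_n$. Put $\eta=t\min\{t,1-t\}/4$.

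The law $\nu$ is supported on $\{t,2t,\dots\}$ and has atoms of mass at most $t$. The law $\nu_{\mathsf y_n}$ has mass at least $s_n$ at the point $s_n$. Therefore $\omega_n'\ge\eta^2s_n$ if $s_n\le t-\eta$, and $\omega_n'\ge\eta t^2/4$ if $s_n\ge t+\eta$.

Suppose that $|s_n-t|<\eta$. The preceding bounds give $\omega'_{n+1}\ge c$ unless $s_{n+1}$ is within $\eta$ of $0$ or $t$. In that remaining case, the jump from $\mathsf y_{n+1}$ to $\mathsf y_n$ has probability $t(1-s_{n+1})\ge c$ and drop $s_{n+1}+t-(1-t)s_n$. This drop is within $2\eta$ of $t^2$ or $t+t^2$, so it is at distance at least $2\eta$ from $t\mathbb Z$. Again $\omega'_{n+1}\ge c$.

*Case (b).* Let $Z$ have law $\nu$. Let $\bar\nu_{\mathsf x_n}$ be the law of $(1+s_n)Z-s_n$, and define $\bar\nu_{\mathsf y_n}$ from it as in (4). We first show that $W(\nu_a,\bar\nu_a)^2$ is negligible.

Put $\lambda_i=-\log(1-t_i)=t_i+O(t_i^2)$. From $\mathsf x_n$, jump to $\mathsf y_k$ when
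$$\sum_{k<i<n}\lambda_i\le Z<\sum_{k\le i<n}\lambda_i,$$
and to $o$ if there is no such $k$. In the first case, with all sums taken over $k\le i<n$,
$$\xi-\big((1+s_n)Z-s_n\big)=(1+s_n)\Big(\sum t_i-Z\Big)+\sum t_i(s_i-s_n)+(s_n-s_k).$$
Here $|\sum t_i-Z|\le C(t_k+\sum t_i^2)$, $(\sum t_i^2)^2\le\sum t_i\sum t_i^3$ and $\sum t_i\le\xi+1$. Put $b_i=t_i^3+|s_{i+1}-s_i|$ and $b_0=1$. The square of the displayed difference is at most $Ct_k^2+C(1+\xi^2)\sum b_i$. On a jump to $o$, it is at most $C(1+\xi^2+Z^2)$.

The jump to $\mathsf y_k$ has probability at most $t_ke^{-(\tau_{n-1}-\tau_k)}$. The Cauchy–Schwarz inequality and (4) now give, for both nodes of index $n$,
$$W(\nu_a,\bar\nu_a)^2\le C\sum_{0\le i<n}b_ie^{-(\tau_{n-1}-\tau_i)/2}.$$
This is negligible by (3), because $\sum b_i<\infty$. The bound is uniform under deletion of initial parameters.

Write $s=s_n$. Clearly $W(\bar\nu_{\mathsf x_n},\nu)\le s$. We claim that
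$$cs\le W(\bar\nu_{\mathsf y_n},\nu)\le Cs.$$
Suppose first that $s\le1/2$, and put $\lambda=-\log(1-s)$. The variable equal to $s$ on $\{Z<\lambda\}$ and to $(1+s)(Z-\lambda)$ elsewhere has law $\bar\nu_{\mathsf y_n}$. It differs from $Z$ by at most $Cs(1+Z)$. Its second moment is $2+2s-2s^2-s^3\ge2+3s/4$, while that of $Z$ is $2$. This proves both bounds. If $s>1/2$, the upper bound is trivial. The lower bound holds because $\bar\nu_{\mathsf y_n}$ has an atom of mass at least $1/2$ and $\nu$ has density at most $1$.

The triangle inequality and (3) give (i), and also (ii) with $\omega_n'=cs_n^2$. $\square$

The next estimate is of the type of the inequalities of Chernoff [5] and Kobayashi [14].

**Lemma 4.** *Assume (a) or (b). Let $x$ be obtained from $z\in D$ by the Ishikawa steps with indices $N\le i<N'$. Let $u$ be obtained from $z$ by the Mann steps with indices $M\le i<M'$. If $\sum_{N\le i<N'}t_i(1+s_i)$ and $\sum_{M\le i<M'}t_i$ differ by at most $3$, then*
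$$\|x-u\|\le Cr(z)\Big(1+\sum_{N\le i<N'}t_i\omega_i\Big)^{1/2}.$$

**Proof.** Delete the initial parameters of both processes. For either process put $v_o=z$ and $v_a=Tw_a$. By (2) and induction, $\|v_a-z\|\le r(z)h(a)$.

Start a coupling at the nodes of $x$ and $u$. Repeated use of (2), the triangle inequality and nonexpansiveness gives
$$\|x-u\|\le\mathbb E\|v_{A_\zeta}-v_{B_\zeta}\|\le r(z)\,\mathbb E|L_\zeta|.$$
For the coupling that minimizes every $e_k$,
$$\mathbb EL_\zeta^2\le 9+2\,\mathbb E\sum_kW(\nu_{A_k},\nu)^2+2\,\mathbb E\sum_kW(\nu_{B_k},\nu)^2.$$
Apply Lemma 3(i) to both processes, with $\omega_i=0$ for the Mann process. $\square$

We call a process $Q$ *separated* from a family of processes if, for every $H>0$,
$$\mathbb P(|L_\zeta|\le H)\to0\quad\text{as }\max\{h(A_0),h(B_0)\}\to\infty,$$
uniformly over the members $P$ of the family and all couplings of $P$ and $Q$. For two single processes this relation is symmetric. Related problems of steering a martingale to a target were studied in [10].

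**Lemma 5.** *Let $V_j\ge0$ and $\sum2^{-j}\sqrt{V_j}=\infty$. Suppose that for each member $P$ of a family there are numbers $\omega_n'\in[0,1]$ with $\sum_{n\in I_j}t_n\omega_n'\ge V_j$, and that*
$$W(\nu_{\mathsf y_n},\nu_q)^2+\varepsilon(\mathsf y_n)+\varepsilon'(q)\ge\omega_n'$$
*for all nodes $\mathsf y_n$ of $P$ and $q\ne o$ of $Q$. Here $t_n$ and $I_j$ refer to $P$, and $\varepsilon,\varepsilon'$ are negligible with bounds independent of $P$. Then $Q$ is separated from the family.*

**Proof.** Fix $M>H>0$ and $\eta>0$. Let $\mathcal E$ be the event that $|L_\zeta|\le H$ and $|L_k|\le M h(A_k)^{1/2}$ for all $k<\zeta$. Since $\mathbb E[(L_\zeta-L_k)^2\mid\mathcal F_k]\le\Lambda h(A_k)$, Chebyshev's inequality at the first violation gives
$$\mathbb P(|L_\zeta|\le H)\le\mathbb P(\mathcal E)+\Lambda(M-H)^{-2}.$$
It is therefore enough to prove that $\limsup\mathbb P(\mathcal E)\le32\eta^2$. As $\mathcal E$ is empty unless $|L_0|\le Mh(A_0)^{1/2}$, we may assume that $h(A_0)\to\infty$.

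Write $\tau(a)=\tau_n$ for a node of index $n$. Let $J$ be the set of $j$ with $V_j\ge3^j$, $4^j>H$ and $4^{j+1}\le\tau(A_0)$. Then $\sum_{j\in J}2^{-j}\sqrt{V_j}\to\infty$.

Let $\sigma_j$ be the first time at which $\tau(A_k)<4^j$, or $\zeta$ if this is earlier. For $j\in J$, let $\beta_j$ be the first $k\in[\sigma_{j+1},\sigma_j)$ with $|L_k|\ge\eta\sqrt{V_j}$, and put $\beta_j=\sigma_j$ if there is none.

*Step 1: the martingale must make an excursion.* On $\mathcal E$ we have $h(A_\zeta)\le H$. So every visit of $\{A_k\}$ to an index in $I_j$ occurs during $[\sigma_{j+1},\sigma_j)$. The sum of $\omega_n'$ over the visited $\mathsf y_n$ with $n\in I_j$ has mean at least $V_j$, and its variance is at most its mean. Apply Chebyshev's inequality to this sum, and Markov's inequality to the sums of $\varepsilon$ and $\varepsilon'$. Outside an event of probability $C/V_j$, we obtain
$$\sum_{\sigma_{j+1}\le k<\sigma_j}e_k\ge V_j/4\quad\text{on }\mathcal E.$$

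By (3), the expected length of $[\sigma_{j+1},\sigma_j)$ is at most $C4^j$. The bound on fourth moments shows that the largest squared increment of $L$ in this interval has expectation at most $C2^j$. Hence
$$\mathbb E\sum_{\sigma_{j+1}\le k<\beta_j}e_k=\mathbb E(L_{\beta_j}-L_{\sigma_{j+1}})^2\le8\eta^2V_j+C2^j.$$
Markov's inequality now gives
$$\mathbb P(\mathcal E,\ \beta_j<\sigma_j)\ge\mathbb P(\mathcal E)-32\eta^2-C(2/3)^j. \tag{5}$$

*Step 2: excursions increase a bounded functional.* For $w\ge1$ put
$$f(y,w)=\sqrt{2/\pi}\int_0^{y/\sqrt w}e^{-z^2/2}\,dz.$$
Then $|f|\le1$, $f_w=\frac12f_{yy}$, $yf_{yy}\le0$ and $|\partial_y^m\partial_w^nf|\le C_{m,n}w^{-m/2-n}$.

Fix $k<\zeta$. Let $h=h(A_k)$, let $\xi$ be the next drop of $A$, let $\Delta=L_{k+1}-L_k$, and let $w\ge\Lambda h+1$. With the derivatives evaluated at $(y,w)$,
$$\Big|f(y+\Delta,w-\Lambda\xi)-f(y,w)-f_y\Delta+\Lambda f_w\xi-\tfrac12f_{yy}\Delta^2\Big|\le Ch^{-3/2}(1+|\Delta|+|\xi|)^4.$$
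For $\xi\le h/2$ this is Taylor's formula. For $\xi>h/2$ it follows by bounding the terms separately.

Take $y=L_k$, multiply by its sign, and take conditional expectations. The derivative terms contribute $\frac12|f_{yy}|(\Lambda-e_k)\ge0$, so
$$\mathbb E\big[\,|f(L_{k+1},w-\Lambda\xi)|\;\big|\;\mathcal F_k\big]\ge|f(L_k,w)|-Ch(A_k)^{-3/2}. \tag{6}$$
The function $h^{-3/2}$ is negligible by (3), with an absolute bound.

Now define
$$b_k=1+\sum_{j\in J}4^j\mathbf 1_{\{\beta_j>k\}},\qquad Y_k=\big|f\big(L_k,\Lambda h(A_k)+b_k\big)\big|.$$
Split each increment of $Y$ into the move of the chain, with $b_k$ held fixed, and the decrease from $b_k$ to $b_{k+1}$. The first part is controlled by (6). The second is nonnegative, since $|f|$ decreases in $w$. As $0\le Y_k\le1$, the expected sum of the second parts is at most $C$.

Suppose that $\mathcal E$ occurs and $\beta_j<\sigma_j$. At time $\beta_j$ we have $\eta\sqrt{V_j}\le|L_{\beta_j}|\le CM2^j$. The second argument of $f$ decreases by at least $4^j$, to a value in $[4^j,C4^j]$. Since
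$$-\partial_w|f|=(2\pi)^{-1/2}|y|w^{-3/2}e^{-y^2/2w},$$
the gain is at least $c_M\eta2^{-j}\sqrt{V_j}$, with $c_M>0$. These times are distinct for distinct $j$. Together with (5), this yields
$$c_M\eta\sum_{j\in J}2^{-j}\sqrt{V_j}\,\big(\mathbb P(\mathcal E)-32\eta^2-C(2/3)^j\big)\le C.$$
Finally $V_j\le4^{j+1}$ and $\sum_{j\in J}2^{-j}\sqrt{V_j}\to\infty$. Thus $\limsup\mathbb P(\mathcal E)\le32\eta^2$, uniformly as required. $\square$

**Lemma 6.** *Let $K$ be a nonempty compact metric space. Let $\{P_\theta\}_{\theta\in K}$ be processes whose parameters $t_n(\theta),s_n(\theta)$ are continuous in $\theta$. There are a separable reflexive space $X$, a nonexpansive mapping $T$ of $X$ into its closed unit ball with $T0=0$, and a point $x$ of this ball, such that:*

*(i) for every $\theta\in K$, the sequence of $P_\theta$ starting at $x$ has no convergent subsequence;*

*(ii) every process separated from $\{P_\theta\}$ converges to $0$ from every point of $X$.*

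**Proof.** Let $\mathcal N$ be the disjoint union of the node sets, with the nodes $o$ identified. Let $P$ be the combined kernel.

*Step 1: removing long jumps.* By Dini's theorem, choose $1=m_0<m_1<\cdots$ so that, for all $\theta$ and $i\ge1$,
$$\prod_{m_{i-1}\le k<m_i}(1-t_k(\theta))\le2^{-i}/100.$$
Call a jump from an index in $[m_i,m_{i+1})$, $i\ge1$, *long* if it ends at an index below $m_{i-1}$. Let $\tilde P$ be obtained from $P$ by redirecting such jumps to the node $\mathsf x_{m_{i-1}}$ of the same process.

Let $\lambda(a)$ be the probability of a long jump from $a$, and put $\delta(a)=2^{-\operatorname{rank}a}/100$. For each $i$, the $P$-chain makes at most one long jump from $[m_i,m_{i+1})$, and it does so with probability at most $2^{-i}/100$. Hence
$$\mathbb E\sum_k(\lambda+\delta)(A_k)\le1/50. \tag{7}$$
Moreover, the contribution of the ranks above $R$ tends to $0$ as $R\to\infty$, uniformly in the initial node.

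*Step 2: a pseudometric on the nodes.* Put $d(o,o)=0$ and $d(o,a)=2$ for $a\ne o$. By induction on the rank, define $d(a,b)$ for $a,b\ne o$ as the Kantorovich distance, with cost $d$, between $\tilde P(a,\cdot)$ and $\tilde P(b,\cdot)$. This is a pseudometric bounded by $2$. Let $\mathcal G$ be the set of $1$-Lipschitz functions $g:\mathcal N\to[-1,1]$. By Kantorovich duality,
$$d(a,b)=\max_{g\in\mathcal G}\big(\tilde Pg(a)-\tilde Pg(b)\big)\qquad(a,b\ne o). \tag{8}$$

Two further facts follow by induction on the rank. First, the node of a given rank depends $d$-continuously on $\theta$, so the nodes of bounded rank form a totally bounded set. Second, for each $R$ there is $n$ such that $d(a,b)=2$ whenever $a$ has rank at most $R$ and $b$ has index at least $n$. Indeed, the least index in the support of $\tilde P(b,\cdot)$ tends to infinity with the index of $b$.

Choose $1=n_1<n_2<\cdots$. Give *level* $\ell$ to the nodes with index in $[n_\ell,n_{\ell+1})$, and level $0$ to $o$. If $n_\ell$ grows fast enough, then $\tilde P$ lowers the level by at most one, and $d(a,b)=2$ whenever the levels of $a$ and $b$ differ by at least two.

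*Step 3: the space.* For $a$ of level $\ell\ge1$, let $S_a$ be the set of nodes of lower rank and of level at least $\ell-1$. Put $\chi_a=(1-d(\cdot,S_a))^+$. This function depends only on the rank of $a$. It equals $1$ on the support of $\tilde P(a,\cdot)$ and vanishes outside the levels $\ell-2,\dots,\ell+1$.

Let $\mathcal G_\ell$ consist of the $g\in\mathcal G$ that vanish outside the levels $\ell-2,\dots,\ell+5$. It is totally bounded in the uniform norm. Choose $\delta_\ell>0$ with $2\delta_\ell\le\delta(a)$ for all $a$ of level $\ell$. Choose a finite $\delta_\ell$-net $\Gamma_\ell\subset\mathcal G_\ell$ that contains $\chi_a$ for all these $a$. Let $\Gamma$ be the disjoint union of the *blocks* $\Gamma_\ell$, $\ell\ge1$.

Call $g,g'\in\Gamma$ *far* if $d(a,a')=2$ whenever $g(a)g'(a')\ne0$. In this case $\pm g\pm g'\in\mathcal G$. For $u:\Gamma\to\mathbb R$, let $|u|$ be the supremum of the numbers $|u(g)|$ and of the sums $|u(g)|+|u(g')|$ over far pairs. Put
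$$\|u\|_2=\Big(\sum_\ell\max_{g\in\Gamma_\ell}|u(g)|^2\Big)^{1/2},\qquad\|u\|=\max\{|u|,\ \tfrac15\|u\|_2\}.$$
Let $X=\{u:\|u\|_2<\infty\}$ with the norm $\|\cdot\|$. Since $|u|\le2\|u\|_2$, the space $X$ is isomorphic to an $\ell^2$-sum of finite-dimensional spaces. So it is separable and reflexive.

Define $v_a(g)=g(a)$ and, for $a\ne o$, $z_a=\sum_b\tilde P(a,b)v_b$. Each $v_a$ has at most $8$ nonzero blocks, so $\|v_a\|\le1$. Also $z_a(\chi_a)=1$. We claim that
$$d(a,b)-\delta(a)-\delta(b)\le|z_a-z_b|\le d(a,b). \tag{9}$$
The upper bound follows from (8). For the lower bound, let $a$ and $b$ have levels $\ell\le\ell'$. If $\ell'\ge\ell+5$, then $\chi_a$ and $\chi_b$ are far, and they show that $|z_a-z_b|=2$.

Otherwise take an optimal $g$ in (8). Truncate it to $[-\chi,\chi]$, where $\chi=(1-d(\cdot,E))^+$ and $E$ is the union of the levels $\ell-1,\dots,\ell+4$. The result lies in $\mathcal G_\ell$ and is still optimal. Replacing it by an element of $\Gamma_\ell$ loses at most $2\delta_\ell\le\delta(a)$. This proves (9).

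*Step 4: the mapping.* For $a\ne o$ put $\rho_a(u)=|u-z_a|+\delta(a)$. By (9),
$$d(a,b)\le\rho_a(u)+\rho_b(u')+|u-u'|. \tag{10}$$
Define $Tu(g)$ as the point nearest to $0$ in the interval
$$\Big[\sup_{a\ne o}\big(g(a)-\rho_a(u)\big),\ \inf_{a\ne o}\big(g(a)+\rho_a(u)\big)\Big].$$
The endpoints are the usual extremal Lipschitz extension formulas, and the interval is nonempty by (10). We have $|Tu(g)-Tu'(g)|\le|u-u'|$ and
$$Tu(g)\le\sup_{a\neq o}\big(g(a)-|u-z_a|\big)^+,\qquad|Tu(g)|\le\sup_{a\neq o}\big(|g(a)|-\rho_a(u)\big)^+. \tag{11}$$

By (10), the nodes with $\rho_a(u)<1$ are at mutual distances less than $2$. They therefore lie in two consecutive levels. Thus $Tu$ has at most $9$ nonzero blocks, and $Tu$ cannot be nonzero at both members of a far pair.

Suppose that $Tu-Tu'$ is nonzero at both members of a far pair $g,g'$. After exchanging $u$ and $u'$ if necessary, $Tu(g)$ and $Tu'(g')$ are nonzero, while $Tu(g')=Tu'(g)=0$. By (11) and (10),
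$$|Tu(g)|+|Tu'(g')|\le\sup_{g(a)g'(a')\ne0}\big(2-\rho_a(u)-\rho_{a'}(u')\big)\le|u-u'|.$$
It follows that $|Tu-Tu'|\le|u-u'|$ and $\|Tu-Tu'\|_2\le\sqrt{18}\,|u-u'|$. Hence $T$ is nonexpansive. Furthermore,
$$\|Tu\|\le\sup_{a\ne o}(1-|u-z_a|)^+. \tag{12}$$
In particular, $T$ maps into the unit ball and $T0=0$.

By definition, $|Tz_a(g)-g(a)|\le\delta(a)$ for all $g$. So $\|Tz_a-v_a\|\le2\delta(a)$. Let $\hat z_a$ be the points generated by the processes $P_\theta$ from $x=v_o$. By (2),
$$\|\hat z_a-z_a\|\le2\lambda(a)+\sum_{b\ne o}P(a,b)\big(\|\hat z_b-z_b\|+2\delta(b)\big).$$
Iterating and using (7), we get $\|\hat z_a-z_a\|\le1/25$. Since $|z_a-z_b|=2$ when the levels differ by at least $5$, assertion (i) follows.

*Step 5: convergence of a separated process $Q$.* By density, we may assume that the initial point $u$ has finite support. Let $w_p$ be the points generated by $Q$. Put
$$\gamma(a,p)=(1-|w_p-z_a|)^+,$$
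with $\gamma(a,p)=0$ if $a=o$ or $p=o$. We show that $\sup_a\gamma(a,p)\to0$ as $h(p)\to\infty$. Then $Tw_p\to0$ by (12), and $w_p\to0$ by (2), because $Q(p,q)\to0$ for each fixed $q$.

First, for every $R$,
$$\sup_{\operatorname{rank}a\le R}\gamma(a,p)\to0\quad\text{as }h(p)\to\infty. \tag{13}$$
This is trivial for $R=0$. Assume it for $R-1$, and let $a$ have rank $R$. By (11), the definition of $\chi_a$ and the upper bound in (9),
$$Tw_q(\chi_a)\le\sup_{b\in S_a}\gamma(b,q)\to0.$$
Hence $\limsup w_p(\chi_a)\le0$ by (2). Since $|w_p-z_a|\ge1-w_p(\chi_a)$ and $\chi_a$ depends only on $R$, (13) follows.

Next let $a$ have a level $\ell$ such that $u$ vanishes on $\Gamma_\ell$, and let $p\ne o$. We claim that some probability $\pi$ with marginals $P(a,\cdot)$ and $Q(p,\cdot)$ satisfies
$$\gamma(a,p)\le\sum_{b,q}\pi(b,q)\gamma(b,q)+\lambda(a)+\delta(a). \tag{14}$$
Choose $\pi$ to maximize the sum. By linear programming duality, the maximum equals $P\phi(a)+Q\psi(p)$ for some $\phi,\psi$ with $\phi(b)+\psi(q)\ge\gamma(b,q)$ on the two finite supports. Normalize by $\min\psi=0$, so that $\phi\ge0$. Put $g(o)=1$ and
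$$g(b)=\min\Big\{1,\ \min_{q\ne o}\big(\psi(q)+|w_q-z_b|\big)\Big\}\qquad(b\ne o),$$
where $q$ runs over the support of $Q(p,\cdot)$. Then $g\in\mathcal G$ by (9), and $0\le g\le1$. Also $g\ge1-\phi$ on the support of $P(a,\cdot)$.

Choose $g^*\in\Gamma_\ell$ within $\delta_\ell$ of $\min\{g,\chi_a\}$. We have
$$z_a(g^*)\ge1-P\phi(a)-\lambda(a)-\delta_\ell.$$
On the other hand, $Tw_q(g^*)\le\psi(q)+\delta_\ell$ by (11), and $u(g^*)=0$. So (2) gives $w_p(g^*)\le Q\psi(p)+\delta_\ell$. Subtracting proves (14).

Given $\eta>0$, choose $R$ so that (14) applies at all ranks above $R$, and these ranks contribute at most $\eta$ to (7). By (13), choose $H\ge R$ so that $\gamma(b,q)\le\eta$ whenever $\operatorname{rank}b\le R$ and $h(q)>H$.

Start at $(a,p)$ a coupling that uses the transitions from (14) at ranks above $R$. Let $\kappa$ be the first time at which $\operatorname{rank}A_k\le R$ or $B_k=o$. The height of a node is at most its rank, so
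$$\gamma(a,p)\le\eta+\mathbb E\gamma(A_\kappa,B_\kappa)\le2\eta+\mathbb P\big(h(A_\kappa)\le H,\ h(B_\kappa)\le H\big).$$
On the last event, $|L_\zeta|\le H+1$. By separation, its probability tends to $0$ as $h(p)\to\infty$, uniformly in $a$. This proves (ii). $\square$

**Proof of Theorem 1.** For $N\ge1$ and $\lambda>0$, put
$$\Omega_N(\lambda)=\sum_{i\ge N,\ \tau_{i-1}-\tau_{N-1}\le\lambda}t_i\omega_i,\qquad\Sigma_N=\sum_{j\ge0}2^{-j}\Omega_N(4^j)^{1/2}.$$
Grouping the terms over the sets $I_j$ and using subadditivity of the square root, we see that
$$S<\infty\iff\Sigma_1<\infty\iff\sum_j2^{-j}\Big(\sum_{n\in I_j}t_n\omega_n\Big)^{1/2}<\infty. \tag{15}$$

Suppose that $S=\infty$. By Lemma 3(i), $W(\nu_q,\nu)^2$ is negligible for the Mann process. Moreover,
$$W(\nu_{\mathsf y_n},\nu)^2\le2W(\nu_{\mathsf y_n},\nu_q)^2+2W(\nu_q,\nu)^2.$$
By Lemma 3(ii), (15) and Lemma 5, the two processes are separated. Apply Lemma 6 to the family consisting of either one of them. This proves (II).

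Now suppose that $S<\infty$ and that one of the processes converges for $T$. Then $F(T)\ne\emptyset$. Intersecting $D$ with balls about a fixed point, we may assume that $D$ is bounded. Constants may now depend on $\operatorname{diam}D$.

Start both processes at a point $z$, the Ishikawa sequence $\{x_n\}$ at index $N$ and the Mann sequence $\{u_m\}$ at index $M$. Put $n_0=N$ and $m_0=M$. For $j\ge1$, let $n_j$ and $m_j$ be the first indices with
$$\sum_{N\le i<n_j}t_i(1+s_i)\ge4^j,\qquad\sum_{M\le i<m_j}t_i\ge4^j.$$
Apply Lemma 4 at the point $u_{m_j}$. Since the Ishikawa steps are nonexpansive,
$$\|x_{n_{j+1}}-u_{m_{j+1}}\|\le\|x_{n_j}-u_{m_j}\|+Cr(u_{m_j})\big(1+\Omega_N(4^{j+1})^{1/2}\big).$$
Lemma 2 gives $r(u_{m_j})\le C\min\{r(z),2^{-j}\}$. Consequently
$$\big|\lim\operatorname{dist}(x_n,F(T))-\lim\operatorname{dist}(u_m,F(T))\big|\le C\sum_{j\ge0}\min\{r(z),2^{-j}\}\big(1+\Omega_N(4^{j+1})^{1/2}\big). \tag{16}$$

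Assume that the Ishikawa process converges for $T$, and let $\{u_m\}$ be any Mann sequence. Use (16) with $N=1$ and $z=u_M$. As $M\to\infty$, the right side tends to $0$ by Lemma 2 and dominated convergence. Thus $\{u_m\}$ converges to a fixed point.

For the converse, we first show that $\inf_N\Sigma_N=0$. Put $a_j=2^{-j}\Omega_1(4^j)^{1/2}$, so that $\sum a_j<\infty$. For $i\ge1$, average over the $N$ with $\tau_N\le4^i$, using weights proportional to $t_N$. If $j\le i$, then
$$\sum_{\tau_N\le4^i}t_N\Omega_N(4^j)\le(4^j+1)\,\Omega_1(4^{i+1}).$$
If $j>i$, then $\Omega_N(4^j)\le\Omega_1(4^{j+1})$ for each of these $N$. By the Cauchy–Schwarz inequality, the average of $\Sigma_N$ is at most
$$C\Big((i+1)a_{i+1}+\sum_{j>i}a_{j+1}\Big).$$
This has lower limit $0$ as $i\to\infty$, which proves the assertion.

Let $\{x_n\}$ be any Ishikawa sequence. Fix $\lambda\ge1$, and let $N'$ be the first index with $\tau_{N'-1}-\tau_{N-1}\ge\lambda$. Let $u$ be obtained from $x_N$ by the Mann steps $N\le i<N'$. Since $s_i^2\le\omega_i$,
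$$\|x_{N'}-u\|\le C\sum_{N\le i<N'}t_is_i\le C\big((\lambda+1)\Omega_N(\lambda)\big)^{1/2}\le C_\lambda\Sigma_N.$$
By Lemma 2, $r(x_{N'})\le C\lambda^{-1/2}+C_\lambda\Sigma_N$. Also $\Sigma_{N'}\le C_\lambda\Sigma_N$, because $\Omega_{N'}(\mu)\le\Omega_N(\mu+\lambda+1)$.

Choosing first $\lambda$ and then $N$, we can make both $r(x_{N'})$ and $\Sigma_{N'}$ arbitrarily small. Use (16) with $z=x_{N'}$ and with the initial indices $N'$ and $M=1$. Its right side is at most
$$C\sum_j\min\{r(x_{N'}),2^{-j}\}+C\Sigma_{N'},$$
which is arbitrarily small. If the Mann process converges for $T$, it follows that $\operatorname{dist}(x_n,F(T))\to0$. This proves (I). $\square$

For monotone inner steps the test takes a simpler form.

**Corollary 7.** *Assume (1), and let $\{s_n\}$ be nonincreasing. If $\{t_n\}$ is constant, the two processes converge for the same nonexpansive mappings in all Banach spaces if and only if*
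$$\sum_{n=1}^\infty\frac{\sqrt{s_n}}{n}<\infty.$$
*If instead $\sum t_n^3<\infty$, they do so if and only if*
$$\sum_{n=1}^\infty\frac{t_ns_n}{t_1+\dots+t_n}<\infty.$$

**Proof.** Both $2^{-j}(\sum_{n\in I_j}t_n\omega_n)^{1/2}$ and $\sum_{n\in I_j}t_n\sqrt{\omega_n}/\tau_n$ lie between constant multiples of the values of $\sqrt{\omega_n}$ at the first indices of $I_{j+1}$ and $I_j$. Apply (15) and Theorem 1. $\square$

**Remark 1.** For constant $t_n$ and $s_n=(\log(n+2))^{-p}$ with $p>0$, equivalence holds exactly when $p>2$. For $t_n=1/(n+1)$, it holds with $s_n=1/\log(n+2)$ and fails with $s_n=1/\log\log(n+15)$. Both of the last two choices satisfy Ishikawa's original conditions [11], namely $t_n\le s_n\to0$ and $\sum t_ns_n=\infty$. For either choice of $\{t_n\}$, equivalence fails for every constant $s_n=s>0$.

**Remark 2.** Part (II) concerns the class of all Banach spaces, or that of all separable reflexive spaces. We do not determine the corresponding condition for uniformly convex spaces, nor for parameters outside (a) and (b).

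We finish with constant parameters. Let $\Pi=(0,1)\times[0,1)$. Let $\Theta(T)$ be the set of $(t,s)\in\Pi$ for which the process with $t_n=t$ and $s_n=s$ converges for $T$. When $D$ is bounded, Theorem K gives $r(x_n)\to0$ for every pair in $\Pi$. Strong convergence behaves very differently.

**Theorem 8.** *If $X$ is separable, then $\Theta(T)$ is a $G_\delta$ subset of $\Pi$. Conversely, every $G_\delta$ subset of $\Pi$ equals $\Theta(T)$ for some nonexpansive self-mapping $T$ of the closed unit ball of a separable reflexive space, with $F(T)=\{0\}$.*

**Proof.** If $F(T)=\emptyset$, then $\Theta(T)=\emptyset$. Otherwise, let $D_0$ be countable and dense in $D$, and let $x_n^\theta(x)$ be the sequence with parameter $\theta$ starting at $x$. Then
$$\Theta(T)=\bigcap_{x\in D_0}\bigcap_{k\ge1}\bigcup_{n\ge1}\{\theta:\operatorname{dist}(x_n^\theta(x),F(T))<1/k\}.$$
This is a $G_\delta$ set, since $x_n^\theta(x)$ is continuous in $\theta$.

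For the converse, we show that the process with parameter $\theta'$ is separated from those with parameters in a compact set $K\subset\Pi\setminus\{\theta'\}$. For $\theta=(t,s)$, let $G$ be geometric as in Lemma 3. Let $\mu_\theta$ be the law of $t(1+s)G-s$, and obtain $\mu_\theta'$ from it as in (4).

From $\mathsf x_n$, the drop equals $t(1+s)G-s$ on $\{G<n\}$. On $\{G\ge n\}$ it equals the conditional mean of this variable. Therefore
$$W(\nu_{\mathsf x_n},\mu_\theta)^2\le4(1-t)^{n-1},\qquad W(\nu_{\mathsf y_n},\mu_\theta')^2\le4(1-t)^{n-1}.$$
By (3), these errors are negligible with an absolute bound.

To the right of $1$, the atoms of both $\mu_\theta$ and $\mu_\theta'$ have spacing $t(1+s)$, and their masses decrease by the factor $1-t$. Each of the two laws therefore determines $\theta$. Both depend $W$-continuously on $\theta$. By compactness, the distances from $\mu'_\theta$ to $\mu_{\theta'}$ and to $\mu'_{\theta'}$ are bounded below on $K$ by a positive constant. Lemma 5 applies with $\omega_n'=c$ and $V_j=c4^j$, and gives the separation.

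Let $\Theta\subset\Pi$ be a $G_\delta$ set. If $\Theta=\Pi$, take $T=0$. Otherwise write $\Pi\setminus\Theta=\bigcup_{i\ge1}K_i$ with $K_i$ nonempty and compact. Let $X_i$, $T_i$ and $x^{(i)}$ be given by Lemma 6 for $K_i$. Every process with parameter outside $K_i$ converges to $0$ for $T_i$. Since $K_i\ne\Pi$, this also shows that $F(T_i)=\{0\}$.

On the $\ell^2$-sum of the spaces $X_i$, define
$$T(u_i)_{i\ge1}=\big(2^{-i}T_i(2^iu_i)\big)_{i\ge1}.$$
This space is separable and reflexive. The mapping $T$ is nonexpansive, takes values in the unit ball, and has $F(T)=\{0\}$.

If $\theta\in\Theta$, the process converges to $0$ from each point with finitely many nonzero components, and hence from every point. If $\theta\in K_i$, the sequence starting at the point $(2^{-k}x^{(k)})_{k\ge1}$ of the unit ball has no convergent subsequence, because its $i$-th component has none. Thus the restriction of $T$ to the unit ball satisfies $\Theta(T)=\Theta$. $\square$

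Already for the Mann process with constant step, this gives the following examples.

**Corollary 9.** *Let $E\subset(0,1)$ be a $G_\delta$ set, for instance the irrational numbers of $(0,1)$, the set $\{1/2\}$, or $(0,1)\setminus\{1/2\}$. There is a nonexpansive self-mapping $T$ of the closed unit ball of a separable reflexive space such that, for $0<t<1$, the sequence $((1-t)I+tT)^nx$ converges strongly for every $x$ in the ball if and only if $t\in E$.*

**Proof.** Apply Theorem 8 to $E\times[0,1)$, and note that a strong limit of such a sequence is a fixed point of $T$. $\square$
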